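\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\def\reals{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\id{{\rm I}}
\def\supp{{\rm supp}}
\def\eps{\varepsilon}
\def\hth{\widehat{\theta}}
\def\dth{\widehat{\theta}^{\rm d}}
\def\hSigma{\widehat{\Sigma}}
\def\tSigma{\widetilde{\Sigma}}
\def\wh{\widetilde{h}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\newcommand{\sn}[1]{\|#1\|_{\Sigma}}

\title{Debiasing the Lasso:\\ A Short Proof for Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals based on the debiased Lasso are valid when a certain remainder term is negligible. H\"older's inequality shows this for $s_0$-sparse parameters with $s_0=o(\sqrt n/\log p)$. For Gaussian designs with known covariance, Javanmard and Montanari extended the range to $s_0=o(n/(\log p)^2)$.

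We give a short proof of their theorem, with the same hypotheses, error bound and probability guarantee. We compare the Lasso with the problem in which the Gram matrix is replaced by its expectation along a single direction. Subtracting the optimality conditions of the two problems bounds the remainder by a fraction of itself, plus terms that are easy to control. The only result quoted in the proof is the classical bound on the singular values of a Gaussian matrix.
\end{abstract}

\section{Introduction}

\subsection{Background}

Suppose that we observe $(y,X)$ from the linear model
\begin{equation}\label{eq:model}
y=X\theta^*+w\,,\qquad w\sim\normal(0,\sigma^2\id_n)\,.
\end{equation}
The design $X\in\reals^{n\times p}$ is independent of $w$ and has i.i.d.\ $\normal(0,\Sigma)$ rows. The vector $\theta^*$ has at most $s_0$ non-zero entries, where $1\le s_0\le p$. Write $\Omega=\Sigma^{-1}$ and $\hSigma=X^\sT X/n$. The Lasso \cite{Tib96} and its debiased version \cite{ZZ14,vdGBRD14,JM14} are
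\begin{equation}\label{eq:estimators}
\hth\in\arg\min_{\theta\in\reals^p}\Big\{\frac1{2n}\|y-X\theta\|_2^2+\lambda\|\theta\|_1\Big\}\,,\qquad
\dth=\hth+\frac1n MX^\sT(y-X\hth)\,.
\end{equation}
When $\Sigma$ is known one takes $M=\Omega$. Substituting \eqref{eq:model} then gives
\begin{equation}\label{eq:ZR}
\sqrt n(\dth-\theta^*)=Z+R\,,\qquad Z=\frac1{\sqrt n}\Omega X^\sT w\,,\qquad
R=-\sqrt n\,\Omega(\hSigma-\Sigma)(\hth-\theta^*)\,.
\end{equation}
Given $X$, the vector $Z$ is exactly $\normal(0,\sigma^2\Omega\hSigma\Omega)$, so the task is to bound $R$.

H\"older's inequality yields $\|R\|_\infty\lesssim\sigma s_0\log p/\sqrt n$. If $\hth$ were independent of $\hSigma$, one would gain a factor $\sqrt{s_0}$. The difficulty is that the two are computed from the same design.

\subsection{Main results}

Javanmard and Montanari \cite{JM18} showed that this factor can be gained despite the dependence. In asymptotic form their result reads as follows. The full statement is Theorem~\ref{thm:main}.

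\begin{thm}[Known covariance, \cite{JM18}]\label{thm:simple}
Let $\Sigma$ satisfy conditions $(i)$--$(iii)$ of Theorem~\ref{thm:main} with fixed constants, and take $M=\Omega$ and $\lambda=8\sigma\sqrt{(\log p)/n}$. If $n,p\to\infty$ and $s_0=o(n/(\log p)^2)$, then $\|R\|_\infty/\sigma\to0$ in probability.
\end{thm}

Our contribution is a simpler proof of the full statement. Put $h=\hth-\theta^*$ and $E=\hSigma-\Sigma$. We show that, for a fixed direction $u$, with high probability
\begin{equation}\label{eq:keyinformal}
|u^\sT Eh|\;\lesssim\;\lambda\sqrt{\frac{s_0\log p}{n}}\,\|u\|_2+\frac{s_0\log(ep/s_0)}{n}\,|u^\sT\Sigma h|\,.
\end{equation}
The theorem follows by applying this inequality twice. With $u=e_i$ it turns the optimality condition $\|\hSigma h\|_\infty\lesssim\lambda$ into $\|\Sigma h\|_\infty\lesssim\lambda$, which bounds $\|h\|_\infty$. With $u=\Omega e_i$ it bounds $R_i$ in terms of $h_i$.

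To prove \eqref{eq:keyinformal}, we erase the row and the column of $E$ that correspond to $u$ in a $\Sigma$-orthogonal basis, and solve the Lasso problem again. The new solution is independent enough of $Eu$ for a scalar Gaussian tail bound to apply. Its distance from $h$ is controlled by the two scalars $u^\sT Eh$ and $u^\sT\Sigma h$, both of which already appear in \eqref{eq:keyinformal}. No separate estimate of that distance is needed.

\subsection{Extensions and applications}

\noindent{\bf A two-term bound.} The proof shows that the constant $\rho$ in condition $(iii)$ multiplies only a term of second order. It also bounds the $\ell_\infty$ error of the Lasso. See Theorem~\ref{thm:refined}.

\medskip
\noindent{\bf Unknown covariance.} The result of \cite{JM18} for an estimated precision matrix is deduced there from the known covariance case. We record this reduction in Corollary~\ref{coro:unknown}.

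\subsection{Organization and contributions}

Section~\ref{sec:related} compares the argument with earlier ones and credits its ingredients. Section~\ref{sec:results} states the results. Section~\ref{sec:proof} proves them for known covariance, the new step being Lemma~\ref{lem:perturb}. Section~\ref{sec:unknown} treats a general matrix $M$. Two preliminary lemmas of a standard kind are proved in the appendices, so that no result about the Lasso has to be quoted.

\section{Related work}\label{sec:related}

The closest work is \cite{JM18}, to which we owe the plan of comparing $\hth$ with a nearby estimator that depends less on the design. There the nearby estimator has its $i$-th coordinate frozen at $\theta_i^*$. Its distance from $\hth$ is bounded by minimizing over that coordinate explicitly, comparing the resulting Huber functions, and estimating the correlation between column $i$ and the leave-one-out residual. The last step regresses column $i$ on a data-dependent set of columns, which makes the independence claims delicate. The proof also imports the restricted eigenvalue theorem of \cite{RZ13}, oracle inequalities for the Lasso, and an entrywise bound on $\Omega\hSigma-\id$. We use none of these steps. A data-dependent set meets condition $(iii)$ only in a deterministic identity.

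Bellec and Zhang \cite{BZ22} analyze the debiased Lasso along a Gaussian interpolation path, using formulas for the derivatives of the Lasso with respect to the design. Their results go beyond ours in several respects. They allow smaller $\lambda$, and they show that a degrees-of-freedom adjustment removes the need for a condition such as $(iii)$. They also bound the $\ell_\infty$ error of the Lasso in terms of the $\ell_1$ norms of the columns of $\Omega$. We take from their paper the decomposition $X=XQ+za^\sT$ in a general direction.

When $s_0$, $n$ and $p$ are proportional, debiasing has been studied through Stein's formula \cite{BZ23}, Gaussian comparison \cite{CMW23}, and stability under a change of one column \cite{Liu24}. Sample splitting gives a short proof, but for a different estimator \cite{JM18,vdG19}.

The device of replacing $\hSigma$ by $\Sigma$ while keeping the term $X^\sT w$ appears in \cite[Theorem~5.1]{JM18} and was developed by Bellec and Kuchibhotla \cite{BK19}. Those works replace the whole matrix, which would put $\|u\|_2\|h\|_2$ in place of $|u^\sT\Sigma h|$ in \eqref{eq:keyinformal}. Replacing one direction avoids this loss.

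Finally, Lemma~\ref{lem:lasso} is a sparsity bound of the type proved in \cite{ZH08,BRT09,BC13}, and uses the same count of active coordinates. Solving a restricted problem first and then checking global optimality is familiar from \cite{Wai09}.

\section{Main results: Gaussian limit theorems}\label{sec:results}

\subsection{General notations}

Let $[p]=\{1,\dots,p\}$ and let $e_1,\dots,e_p$ be the standard basis. A vector is $k$-sparse if it has at most $k$ non-zero entries. For a matrix $A$, we write $A_{T,T}$ for the principal submatrix indexed by $T$, $\|A\|_\infty$ for the largest $\ell_1$ norm of a row, and $|A|_\infty$ for the largest entry in absolute value. We set
\[
S=\supp(\theta^*)\,,\quad h=\hth-\theta^*\,,\quad g=\frac1nX^\sT w\,,\quad E=\hSigma-\Sigma\,,\quad \sn{x}=(x^\sT\Sigma x)^{1/2}\,.
\]
As in \cite{JM18}, let $\rho(\Sigma,m)=\max_{|T|\le m}\|(\Sigma_{T,T})^{-1}\|_\infty$.

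\subsection{Preliminaries}

Throughout, $\Sigma_{ii}\le1$ for all $i$, and the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$ with $C_{\min}>0$. In particular $C_{\min}\le1$. We take $\lambda=\kappa\sigma\sqrt{(\log p)/n}$ with $\kappa\ge8$, and define
\begin{equation}\label{eq:constants}
C_0=\frac{32C_{\max}}{C_{\min}}+1\,,\quad k=\lfloor C_0s_0\rfloor\,,\quad L=s_0\log\frac{ep}{s_0}\,,\quad
\delta=\min\Big\{\frac25,\;11\sqrt{\frac{C_0L}{n}}\Big\}\,.
\end{equation}

For a positive semidefinite matrix $A$, consider the convex function
\[
\cL_A(x)=\frac12x^\sT Ax-g^\sT x+\lambda\|\theta^*+x\|_1\,.
\]
The Lasso error $h$ minimizes $\cL_{\hSigma}$. A vector $x$ minimizes $\cL_A$ if and only if
\begin{equation}\label{eq:kkt}
(Ax)_j=g_j-\lambda\xi_j\quad\text{for some subgradient $\xi_j$ of $|\cdot|$ at $\theta_j^*+x_j$}
\end{equation}
holds for every $j\in[p]$. Call the pair $(A,g)$ \emph{regular} if $\|g\|_\infty\le\lambda/2$ and $|x^\sT(A-\Sigma)x|\le\frac25\sn{x}^2$ for all $k$-sparse $x$. The following deterministic lemma is proved in Appendix~\ref{app:lasso}.

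\begin{lemma}\label{lem:lasso}
If $(A,g)$ is regular, then $\cL_A$ has a unique minimizer $x$. It is $k$-sparse and satisfies
\[
\sn{x}\le\frac52\lambda\sqrt{\frac{s_0}{C_{\min}}}\,,\qquad \|Ax\|_\infty\le\frac32\lambda\,.
\]
\end{lemma}

We quote one result, \cite[Theorem~II.13]{DS01} (see also \cite[Corollary~5.35]{Ver12}). If an $n\times d$ matrix with $d\le n$ has i.i.d.\ $\normal(0,1)$ entries and $t\ge0$, then all its singular values are within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

Let $V\subseteq\reals^p$ be a fixed subspace of dimension at most $d$, and suppose that $\eta=(\sqrt d+t)/\sqrt n\le1$. Multiplying $X$ by a $\Sigma$-orthonormal basis of $V$ gives a matrix with i.i.d.\ $\normal(0,1)$ entries. Hence, with probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{eq:DS}
|x^\sT Ex'|\le(2\eta+\eta^2)\sn{x}\sn{x'}\qquad\text{for all }x,x'\in V\,.
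\end{equation}

We will use the directions in $\cU=\{e_i,\,\Omega e_i:i\in[p]\}$. Let $\cB$ be the event that $\|g\|_\infty\le\lambda/2$ and that
\begin{equation}\label{eq:rip}
|x^\sT Ex'|\le\delta\sn{x}\sn{x'}\qquad\text{for all }x,x'\in V
\end{equation}
for every subspace $V$ spanned by one element of $\cU$ and at most $2k$ standard basis vectors. A union bound, carried out in Appendix~\ref{app:event}, gives the next lemma.

\begin{lemma}\label{lem:event}
We have $\prob(\cB)\ge1-3/p$, provided that
\begin{equation}\label{eq:regime}
p\ge9\,,\qquad n\ge\max\Big\{1000\log p,\;\frac{16s_0\log(2p)}{C_{\min}},\;10^4C_0s_0\log\frac p{s_0}\Big\}\,.
\end{equation}
\end{lemma}

\subsection{Statement of main theorems}

\subsubsection{Known covariance}

\begin{thm}[{\cite[Theorem~3.8]{JM18}}]\label{thm:main}
In the model \eqref{eq:model}, assume that
\begin{itemize}
\item[$(i)$] $\Sigma_{ii}\le1$ for all $i\in[p]$;
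\item[$(ii)$] the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$, where $C_{\min}>0$;
\item[$(iii)$] $\rho(\Sigma,C_0s_0)\le\rho$, where $C_0=32C_{\max}/C_{\min}+1$.
\end{itemize}
Take $M=\Omega$ and $\lambda=\kappa\sigma\sqrt{(\log p)/n}$ with $\kappa\in[8,\kappa_{\max}]$, and let $c_*=C_{\min}/16$. There are constants $c,C$, depending only on $C_{\min}$, $C_{\max}$ and $\kappa_{\max}$, with the following property. If $n\ge\max\{25\log p,\,cs_0\log(p/s_0)\}$, then $\sqrt n(\dth-\theta^*)=Z+R$, where $Z|X\sim\normal(0,\sigma^2\Omega\hSigma\Omega)$ and
\begin{equation}\label{eq:main}
\prob\Big(\|R\|_\infty\ge C\rho\sigma\sqrt{\frac{s_0}n}\log p\Big)\le2pe^{-c_*n/s_0}+pe^{-n/1000}+8p^{-1}\,.
\end{equation}
\end{thm}

We obtain it from the following more explicit bound.

\begin{thm}\label{thm:refined}
Assume $(i)$, $(ii)$ and \eqref{eq:regime}. Take $M=\Omega$ and $\kappa\ge8$, and put $\rho_*=\min\{\rho(\Sigma,C_0s_0),\|\Omega\|_\infty\}$. With probability at least $1-5/p$, the event $\cB$ holds, $\|\hth-\theta^*\|_\infty\le160\rho_*\lambda$, and
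\begin{equation}\label{eq:refined}
\|R\|_\infty\le\frac{120\kappa\sigma}{C_{\min}}\sqrt{\frac{s_0}n}\log p+800\kappa\sigma\rho_*\delta^2\sqrt{\log p}\,.
\end{equation}
\end{thm}

\begin{remark}
Condition $(ii)$ alone gives $\rho_*\le\sqrt{C_0s_0}/C_{\min}$, so the last term of \eqref{eq:refined} is always $O(\sigma(s_0\log p)^{3/2}/n)$. Up to logarithmic factors, condition $(iii)$ is therefore unnecessary when $s_0\ll n^{2/3}$. This threshold was identified in \cite{BZ22}.
\end{remark}

\subsubsection{Unknown covariance}

\begin{coro}\label{coro:unknown}
In the setting of Theorem~\ref{thm:refined}, let $M$ instead be any function of $X$. Then $\sqrt n(\dth-\theta^*)=Z_M+R_M$ with $Z_M|X\sim\normal(0,\sigma^2M\hSigma M^\sT)$. On $\cB$, with $R$ as in \eqref{eq:ZR},
\[
\|R_M-R\|_\infty\le\kappa\sigma\sqrt{\log p}\;\min\Big\{\frac32\|M-\Omega\|_\infty,\;\frac{5\sqrt{C_0}}{2C_{\min}}\,s_0\,|(M-\Omega)\hSigma|_\infty\Big\}\,.
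\]
\end{coro}

Suppose that each row of $\Omega$ has at most $s_\Omega=o(n/\log p)$ non-zero entries, and let $M$ be the node-wise Lasso estimate of \cite{vdGBRD14}. It is shown there that $\|M-\Omega\|_\infty=O_P(s_\Omega\sqrt{(\log p)/n})$ and $|M\hSigma-\id|_\infty=O_P(\sqrt{(\log p)/n})$. The latter bound also holds for $\Omega$ in place of $M$, by Bernstein's inequality. Thus $\|R_M-R\|_\infty=O_P(\sigma\min(s_0,s_\Omega)\log p/\sqrt n)$, which is the additional error term found in \cite{JM18}.

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:refined} (known covariance)}\label{sec:proof}

\subsection{Outline of the proof}

Fix an element $u$ of $\cU$, rescaled so that $\sn{u}=1$, and set
\[
a=\Sigma u\,,\qquad Q=\id-ua^\sT\,,\qquad z=Xu\,,\qquad\text{so that}\qquad X=XQ+za^\sT\,.
\]
The matrix $Q$ is the projection onto the $\Sigma$-orthogonal complement of $u$. In particular $\sn{Qx}\le\sn{x}$ and $|a^\sT x|\le\sn{x}$ for all $x$. Since $Q^\sT\Sigma u=0$, the vector $z\sim\normal(0,\id_n)$ is independent of $(XQ,w)$. Averaging $\hSigma$ over $z$ produces the positive semidefinite matrix
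\begin{equation}\label{eq:tSigma}
\tSigma=\frac1n(XQ)^\sT XQ+aa^\sT=\Sigma+Q^\sT EQ\,.
\end{equation}
Let $\wh$ be the minimizer of $\cL_{\tSigma}$ if $(\tSigma,g)$ is regular, and let $\wh=0$ otherwise. Thus $\wh$ is a function of $(\tSigma,g)$.

Because $Qx$ lies in the span of $x$ and $u$, on $\cB$ we have
\begin{equation}\label{eq:trip}
|x^\sT(\tSigma-\Sigma)x|=|(Qx)^\sT E\,Qx|\le\delta\sn{x}^2\qquad\text{for all $2k$-sparse }x\,.
\end{equation}
So on $\cB$ both $(\hSigma,g)$ and $(\tSigma,g)$ are regular, and Lemma~\ref{lem:lasso} applies to both $h$ and $\wh$. We will bound $u^\sT Eh$ in terms of $u^\sT E\wh$ by a deterministic argument, and then bound $u^\sT E\wh$ using independence.

\subsection{Technical steps}

Assume \eqref{eq:regime}, and put $\eps=\sqrt{s_0\log p/(C_{\min}n)}$, so that $\eps\le1/4$. The next two lemmas are proved in Sections~\ref{sec:perturb} and \ref{sec:tail}.

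\begin{lemma}[Perturbation bound]\label{lem:perturb}
On $\cB$, we have $|u^\sT Eh|\le3|u^\sT E\wh|+5\delta^2|a^\sT h|$.
\end{lemma}

\begin{lemma}[Tail bound]\label{lem:tail}
We have $\prob\big(\cB\cap\{|u^\sT E\wh|>40\eps\lambda\}\big)\le6p^{-3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
Combine Lemmas~\ref{lem:event}, \ref{lem:perturb} and \ref{lem:tail}, and undo the rescaling. With probability at least $1-3p^{-1}-12p^{-2}\ge1-5/p$, the event $\cB$ holds and
\begin{equation}\label{eq:key}
|u^\sT Eh|\le120\,\eps\lambda\sn{u}+5\delta^2|u^\sT\Sigma h|\qquad\text{for all }u\in\cU\,.
\end{equation}

\noindent$\bullet$ \emph{The directions $u=e_i$.} Here $\sn{u}\le1$. Since $\Sigma h=\hSigma h-Eh$ and $5\delta^2\le4/5$, Lemma~\ref{lem:lasso} and \eqref{eq:key} give
\[
\|\Sigma h\|_\infty\le\frac32\lambda+30\lambda+\frac45\|\Sigma h\|_\infty\,,
\]
whence $\|\Sigma h\|_\infty\le160\lambda$. The set $T=\supp(h)$ has at most $C_0s_0$ elements, and $h_T=(\Sigma_{T,T})^{-1}(\Sigma h)_T$. Also $h=\Omega\Sigma h$. Therefore $\|h\|_\infty\le160\rho_*\lambda$.

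\medskip
\noindent$\bullet$ \emph{The directions $u=\Omega e_i$.} Here $\sn{u}^2=\Omega_{ii}\le1/C_{\min}$, $u^\sT\Sigma h=h_i$ and $R_i=-\sqrt n\,u^\sT Eh$. So \eqref{eq:key} gives
\[
|R_i|\le\sqrt n\,\lambda\Big(\frac{120\,\eps}{\sqrt{C_{\min}}}+800\rho_*\delta^2\Big)\,,
\]
which is \eqref{eq:refined}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The decomposition is \eqref{eq:ZR}. Take $c=10^4C_0$. We may assume that each of the three terms on the right of \eqref{eq:main} is less than one, and then \eqref{eq:regime} holds. In \eqref{eq:refined} we have $\rho_*\le\rho$ and $\delta^2\le\delta\le11\sqrt{2C_0s_0(\log p)/n}$. Moreover $\rho\ge1/\Sigma_{11}\ge1$. For a suitable $C$, the probability in \eqref{eq:main} is thus at most $5/p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:perturb} (perturbation bound)}\label{sec:perturb}

The vector $\Delta=h-\wh$ is $2k$-sparse. Subtract the conditions \eqref{eq:kkt} for $h$ and $\wh$. The term $g$ cancels, and monotonicity of subgradients gives $\Delta^\sT(\hSigma h-\tSigma\wh)\le0$, that is, $\Delta^\sT\tSigma\Delta\le-\Delta^\sT(\hSigma-\tSigma)h$. By \eqref{eq:tSigma},
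\[
\hSigma-\tSigma=E-Q^\sT EQ=a\,u^\sT E+Q^\sT Eu\,a^\sT\,.
\]
Using \eqref{eq:trip} on the left and \eqref{eq:rip} on the right, we get
\[
\frac35\sn{\Delta}^2\le|a^\sT\Delta|\,|u^\sT Eh|+|(Q\Delta)^\sT Eu|\,|a^\sT h|\le\sn{\Delta}\big(|u^\sT Eh|+\delta|a^\sT h|\big)\,.
\]
Another use of \eqref{eq:rip}, together with $\delta\le2/5$, now yields
\[
|u^\sT Eh|\le|u^\sT E\wh|+\delta\sn{\Delta}\le|u^\sT E\wh|+\frac23|u^\sT Eh|+\frac53\delta^2|a^\sT h|\,.
\]
Rearranging proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:tail} (tail bound)}\label{sec:tail}

Let $f=XQ\wh$ and $t=\sqrt{6\log p}$. Since $\wh=Q\wh+u\,a^\sT\wh$ and $u^\sT\Sigma Q=0$,
\begin{equation}\label{eq:split}
u^\sT E\wh=\frac1nz^\sT f+(u^\sT Eu)\,a^\sT\wh\,.
\end{equation}
Write $z=\zeta w/\|w\|_2+z_\perp$ with $z_\perp$ orthogonal to $w$. Then $\zeta\sim\normal(0,1)$, and given $(XQ,w,\zeta)$ the vector $z_\perp$ is standard Gaussian on $w^\perp$. Both $\tSigma$ and $g=((XQ)^\sT w+\zeta\|w\|_2\,a)/n$ are functions of $(XQ,w,\zeta)$, and hence so is $f$. Outside an event of probability $4e^{-t^2/2}$, we therefore have
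\[
|z^\sT f|\le|\zeta|\,\|f\|_2+|z_\perp^\sT f|\le2t\|f\|_2\,.
\]
By \eqref{eq:regime}, $3\le t\le\sqrt n/10$. So \eqref{eq:DS} with $d=1$ gives $|u^\sT Eu|\le3t/\sqrt n$ outside an event of probability $2e^{-t^2/2}$. On $\cB$ we have $\|f\|_2^2\le\frac75n\sn{\wh}^2$ by \eqref{eq:rip}. Insert these bounds in \eqref{eq:split} and apply Lemma~\ref{lem:lasso}. On $\cB$, outside an event of probability $6e^{-t^2/2}=6p^{-3}$,
\[
|u^\sT E\wh|\le\frac{6t}{\sqrt n}\sn{\wh}\le15\sqrt6\,\eps\lambda\le40\,\eps\lambda\,,
\]
as claimed.\qed

\section{Proof of Corollary~\ref{coro:unknown} (unknown covariance)}\label{sec:unknown}

We follow \cite{JM18}. By \eqref{eq:estimators}, the decomposition holds with $Z_M=MX^\sT w/\sqrt n$ and $R_M=R-\sqrt n(M-\Omega)\hSigma h$. H\"older's inequality, applied in two ways, gives
\[
\|(M-\Omega)\hSigma h\|_\infty\le\min\big\{\|M-\Omega\|_\infty\|\hSigma h\|_\infty,\;|(M-\Omega)\hSigma|_\infty\|h\|_1\big\}\,.
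\]
On $\cB$, Lemma~\ref{lem:lasso} gives $\|\hSigma h\|_\infty\le3\lambda/2$ and $\|h\|_1\le\sqrt{k/C_{\min}}\,\sn{h}\le5\sqrt{C_0}\,s_0\lambda/(2C_{\min})$.\qed

\appendix

\section{Proof of Lemma~\ref{lem:lasso}}\label{app:lasso}

The function $\cL_A$ is strongly convex on each coordinate subspace of dimension at most $k$. It therefore has a minimizer $x$ subject to the constraint $|S\cup\supp(x)|\le k$. We show that this constraint is slack.

Put $T_0=S\cup\supp(x)$. Each coordinate $j\in T_0$ can be varied freely, so \eqref{eq:kkt} holds for it and $|(Ax)_j|\le3\lambda/2$. If $j\in T_0\setminus S$, then $\xi_j$ is the sign of $x_j$, whence $x_j(Ax)_j\le0$ and $|(Ax)_j|\ge\lambda/2$. Consequently
\[
\frac35\sn{x}^2\le x^\sT Ax\le\frac32\lambda\|x_S\|_1\le\frac32\lambda\sqrt{\frac{s_0}{C_{\min}}}\,\sn{x}\,.
\]
This gives the stated bound on $\sn{x}$, and also $x^\sT Ax\le15\lambda^2s_0/(4C_{\min})$.

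Let $J=S\cup\{j:|(Ax)_j|\ge\lambda/2\}$, which contains $T_0$. If $|J|\ge k$, choose $T$ with $T_0\subseteq T\subseteq J$ and $|T|=k$. The eigenvalues of $A_{T,T}$ lie in $[0,\frac75C_{\max}]$, so
\[
(k-s_0)\frac{\lambda^2}4\le\|A_{T,T}\,x_T\|_2^2\le\frac75C_{\max}\,x^\sT Ax\le\frac{21C_{\max}}{C_{\min}}\,s_0\,\frac{\lambda^2}4\,.
\]
This contradicts $k\ge32s_0C_{\max}/C_{\min}$. Hence $|T_0|\le|J|<k$, and any single coordinate of $x$ can be varied freely. Thus \eqref{eq:kkt} holds for all $j$, so $x$ is a global minimizer and $\|Ax\|_\infty\le3\lambda/2$.

If $x'$ is also a global minimizer, then $\cL_A$ is constant on the segment from $x$ to $x'$, which forces $Ax'=Ax$. By \eqref{eq:kkt}, $x'$ is then supported in $J$. So $x-x'$ is a $k$-sparse vector in the kernel of $A$, and $x'=x$.\qed

\section{Proof of Lemma~\ref{lem:event}}\label{app:event}

We first show that \eqref{eq:rip} holds for all the required subspaces with probability at least $1-2/p$. It suffices to obtain \eqref{eq:DS} for all of them with
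\begin{equation}\label{eq:eta}
\eta\le\min\big\{0.17,\;5\sqrt{C_0L/n}\big\}\,,
\end{equation}
since then $2\eta+\eta^2\le\delta$. Note that $L\ge\max\{s_0,\log(ep)\}$.

Suppose that $s_0\le0.9p$. The subspaces have dimension at most $d=2k+1\le3C_0L$. Their number $N$ satisfies
\[
N\le2p\sum_{j\le2k}\binom pj\le2p\Big(\frac p{s_0}\Big)^{2k}\Big(1+\frac{s_0}p\Big)^p\le2p\Big(\frac{ep}{s_0}\Big)^{2k}\,.
\]
Apply \eqref{eq:DS} to each of them with $t^2=2\log(pN)\le8C_0L$. The total failure probability is at most $2/p$, and $\eta\le5\sqrt{C_0L/n}$. Since $\log(p/s_0)>1/10$, we have $L\le11s_0\log(p/s_0)$. Hence \eqref{eq:regime} gives $\eta\le5\sqrt{11}/100<0.17$.

Suppose instead that $s_0>0.9p$. Then \eqref{eq:regime} implies $n\ge64p$: use the first term of the maximum if $p\le50$, and the second if $p>50$. Apply \eqref{eq:DS} once, with $V=\reals^p$ and $t^2=2\log p$. This gives $\eta\le1/8+\sqrt{2/1000}<0.17$ and $\eta\le3\sqrt{L/n}$, so \eqref{eq:eta} holds again.

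Finally, condition on a design $X$ for which \eqref{eq:rip} holds. Each $g_i$ is centered Gaussian with variance $\sigma^2\hSigma_{ii}/n\le7\sigma^2/(5n)$. As $\kappa\ge8$,
\[
\prob\big(\|g\|_\infty>\lambda/2\;\big|\;X\big)\le2p\exp\Big(-\frac{5\kappa^2\log p}{56}\Big)\le2p^{-4}\le\frac1p\,.
\]
Adding the two failure probabilities completes the proof.\qed

\end{document}
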